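\documentclass[12pt]{article}
\usepackage{amsthm,amssymb,amsmath,bm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem*{assumption*}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bM}{\bm{M}}
\newcommand{\bD}{\bm{\Delta}}
\newcommand{\ap}{\alpha_{\psi_2}}
\newcommand{\tr}{\operatorname{tr}}

\title{An Elementary Proof of the Near Minimax Rate for Nonignorable Matrix Completion}
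\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A, Zhang, Zeng and Zhang showed that a nuclear norm regularized row- and column-wise matrix U-statistic recovers a low-rank matrix at a near minimax rate under nonignorable missingness. We give a short, self-contained proof of their main theorem, including its probability, expectation and algorithmic bounds. One deviation lemma controls both the gradient and the curvature of the loss. It is proved by conditioning on the cells observed in either the sample or an independent copy, and splitting the pairs of those cells into matchings. No decoupling, peeling or matrix concentration theorem is used, and the only tail inequality is Markov's. Under the sampling condition of the original expectation bound, the proof also reduces the factor $\log^2 n$ to $\sqrt{\log n}$.
\end{abstract}

\noindent{\it Keywords:} missing not at random, matrix U-statistic, symmetrization, edge colouring, nuclear norm regularization

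\section{Introduction}

In noisy matrix completion one estimates a low-rank matrix from noisy observations of some of its entries. When missingness is unrelated to the values, nuclear norm regularization is well understood \citep{KLT11,NW12,K14}. The usual analysis bounds the gradient of the loss by a matrix concentration inequality. It then establishes restricted strong convexity by symmetrization, contraction, concentration of empirical processes, and peeling.

Missingness is nonignorable when the chance of seeing an entry depends on its value. For separable mechanisms, conditioning on an unordered pair of observed values eliminates this dependence \citep{LQ00}. \citet{LWWC24} applied the idea to matrix completion, using all pairs of observed entries. \citet{AZZZ25}, hereafter AZZZ, reduced the computation by keeping only the pairs in a common row or column. Their main result, Theorem~3.2, shows that this estimator is still near minimax optimal. Since the pairs overlap, the usual analysis does not apply. As described in their main text, AZZZ develop two separate substitutes: a spectral norm bound for a matrix U-statistic (their Lemma~3.1), and a restricted convexity bound on a specially constructed set, obtained by decoupling and moment estimates (their Lemma~3.2).

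This paper makes three contributions. (i)~We replace both substitutes by one lemma with an elementary proof, and deduce all of the main theorem from it. (ii)~We reduce the logarithmic factor in the rate. (iii)~We settle an ambiguity in the hypotheses. The variable in Assumption~(d) of AZZZ is described as the pairwise score, but its printed formula defines a smaller quantity. We prove the theorem under both readings; the printed one takes an additional truncation.

The ingredients have well-known origins. Averaging a U-statistic over matchings is due to \citet{H63}. Colouring versions appear in \citet{J04}, \citet{UAG05} and \citet{Ke26}, and \citet{OTX15} split pairs in this way to analyse a nuclear norm estimator. We use the contraction argument of \citet{LT91} with an offset, as in \citet{MZ03}, and keep a penalty inside the supremum, in the spirit of \citet{LRS15}. Our trace estimate is the pairing count behind the noncommutative Khintchine inequality \citep{B01}. Using Mirsky's inequality in place of a subspace decomposition follows \citet{OMFH11}. The main point added here is the choice of the graph to be coloured, which lets a single symmetrization handle the noise and the sparse sampling together.

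Section~\ref{sec:model} recalls the model and the estimator, Section~\ref{sec:theory} states the results, and Section~\ref{sec:conclusion} concludes. Complete proofs follow in the Supplement Material. They use no result of AZZZ.

\textbf{Notation.} Matrices are $n_1\times n_2$, and $n=n_1+n_2$. The spectral, nuclear, Frobenius and entrywise maximum norms are $\|\cdot\|$, $\|\cdot\|_\star$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$. The $k$-th largest singular value is $\sigma_k$. A \emph{shift} of a matrix adds one constant to all its entries. A \emph{cell} is an index $v=(i,j)$, and a \emph{line} is a row or a column. A \emph{pair} $p=(v,w)$ consists of two distinct cells in a line; each pair is listed once, in a fixed order. We put $\tilde A_p=A_v-A_w$, and set $c_p=2/n_2$ for row pairs and $c_p=2/n_1$ for column pairs.

\section{Nonignorable Missing Mechanism and Matrix Estimation}
\label{sec:model}

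\subsection{The Observation Model}

The value $X_v$ is observed when $W_v=1$ and missing when $W_v=0$. For a parameter matrix $\bM_\star=(m_v)$, the model of AZZZ is
\begin{equation}\label{eq:model}
X_v\text{ has density }\exp\{xm_v-b(m_v,f)+f(x)\},\qquad \PP(W_v=1\mid X_v)=a_v\pi(X_v).
\end{equation}
Here $f$, $\pi$ and the $a_v$ are unknown, and $b$ is the normalizer. Densities refer to a fixed measure $\mathrm dx$, such as Lebesgue or counting measure. Let $\pi_L>0$ and $\pi_U$ be the smallest and largest values of $\PP(W_v=1)$. For a pair, write $W_p=W_vW_w$.

\subsection{The Estimator}

Let $\ell(u)=\log(1+e^{-u})$, so that $\ell'(u)=-1/(1+e^u)$ and $\ell''(u)=1/\{4\cosh^2(u/2)\}$. Fix $\lambda,\alpha>0$. Up to a term free of $\bM$, the loss and the objective are
\[
\cL(\bM)=\sum_p c_pW_p\,\ell(\tilde X_p\tilde M_p),\qquad \cF(\bM)=\cL(\bM)+\lambda\|\bM\|_\star .
\]
Call $\bM$ \emph{feasible} if $\|\bM\|_\infty\le\alpha$. The estimator $\hat\bM$ minimizes $\cF$ over the feasible matrices. Since $\cL$ is invariant under shifts, the error is measured by
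\[
\bD(\bM)=\text{the shift of $\bM-\bM_\star$ whose entries sum to zero}.
\]
The curvature of the loss is described by the sample semi-norm
\[
\cD_s^2(\bA)=\sum_pc_p\cW_p\tilde A_p^2,\qquad
\cW_p=\frac{W_p\tilde X_p^2}{8\cosh^2(\alpha\tilde X_p)}\le\frac1{8\alpha^2}.
\]

\subsection{Optimization Algorithm}

Let $\bM_k$, $k\ge1$, be the iterates of the proximal gradient method or of FISTA, with step $1/\mu$. We use only that they are feasible and satisfy $\cF(\bM_k)\le\cF(\hat\bM)+\cR_k$. If $\nabla\cL$ is $\mu$-Lipschitz, this holds with $\cR_k=\mu\|\bM_0-\hat\bM\|_F^2/(2k)$ and $\cR_k=2\mu\|\bM_0-\hat\bM\|_F^2/(k+1)^2$, respectively \citep[Theorems 10.21 and 10.34]{Beck17}.

AZZZ take $\mu>L_xL_w/2$. Here $L_x$ is the squared range of the observed values, and $L_w$ is the largest observed fraction of a row plus that of a column. This suffices, since $\ell''\le1/4$ and $\sum_pc_pW_p\tilde A_p^2\le2L_w\|\bA\|_F^2$.

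\section{Statistical Guarantee}
\label{sec:theory}

We keep the assumption labels of AZZZ; their (b) is not a hypothesis of the main theorem. Let $\mathcal T(\bM_\star)$ be a shift of $\bM_\star$ of least nuclear norm.

\begin{assumption*}
{\rm(a)} $\|\mathcal T(\bM_\star)\|_\infty\le\alpha$.
\end{assumption*}

Under (a), every feasible $\bM$ has $\|\bD(\bM)\|_\infty\le4\alpha$ and $\|\bD(\bM)\|_F\le2\alpha\sqrt{n_1n_2}\le\alpha n$. Put $u_p=\tilde X_p\tilde M_{\star,p}$, and let $Z_p=\tilde X_p\ell'(u_p)$ be the pairwise score. Both $\tilde M_p$ and $\tilde M_{\star,p}$ lie in $[-2\alpha,2\alpha]$. So for $\bD=\bD(\bM)$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
\ell(\tilde X_p\tilde M_p)-\ell(u_p)\ge Z_p\tilde\Delta_p+\cW_p\tilde\Delta_p^2 .
\end{equation}
Our first result is deterministic. It reduces the error bound to a noise condition and a curvature condition.

\begin{theorem}\label{th:det}
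Assume {\rm(a)}, and let $\kappa>0$ and $\eta,\rho,\cR\ge0$. Suppose that for all feasible $\bM$, with $\bD=\bD(\bM)$,
\begin{align}
\cL(\bM)-\cL(\bM_\star)&\ge\cD_s^2(\bD)-\tfrac\lambda2\|\bD\|_\star-\rho,\label{eq:noise}\\
\cD_s^2(\bD)&\ge2\kappa\|\bD\|_F^2-\tfrac{4\eta}{\alpha}\|\bD\|_\star.\label{eq:curv}
\end{align}
Then every feasible $\bM$ with $\cF(\bM)\le\cF(\hat\bM)+\cR$ satisfies, for all $r\in\mathbb N^+$,
\[
\|\bD(\bM)\|_F\le\frac34\cB_r+\frac{\cR+\rho}{2\sqrt{2r}\,\lambda},
\]
where
\begin{equation}\label{eq:B}
\cB_r=\max\bigg\{\frac{3\sqrt{2r}\,\lambda}{\kappa},\quad \frac4{3\sqrt{2r}}\sum_{k\ge r}\sigma_k(\bM_\star),\quad \frac{192\sqrt{2r}\,\eta}{\alpha\kappa}\bigg\}.
\end{equation}
\end{theorem}

Summing \eqref{eq:taylor} shows that \eqref{eq:noise} holds with $\rho=0$ whenever $\lambda\ge2\|\nabla\cL(\bM_\star)\|$. It remains to bound this gradient and to prove \eqref{eq:curv}. One lemma does both.

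\begin{assumption*}
{\rm(c)} The $(X_v,W_v)$ are independent across cells and follow \eqref{eq:model}.
\end{assumption*}

From now on we set
\[
\bar\pi=\max\Big\{\pi_U,\ \frac{\log n}{n_1\wedge n_2}\Big\},\qquad \eta=2^{15}\,\bar\pi^{3/2}\sqrt{n\log n}.
\]

\begin{lemma}\label{le:main}
Assume {\rm(c)}. For each pair $p$, let $Y_p$ be a function of the data in its two cells that vanishes when $W_p=0$ and satisfies $\E[\exp(Y_p^2/K^2)\mid W_p=1]\le2$. Let $\phi$ be $1$-Lipschitz on $[-2,2]$ with $\phi(0)=0$, and put $H(\bA)=\sum_pc_pY_p\phi(\tilde A_p)$. Then, with probability at least $1-1/n$,
\[
\E H(\bA)-H(\bA)\le K\eta\|\bA\|_\star\quad\text{for all $\bA$ with }\|\bA\|_\infty=1 .
\]
\end{lemma}

The power $\bar\pi^{3/2}$ is the delicate point. Splitting all pairs into matchings leaves each pair observed with probability about $\pi_U^2$, and leads only to the first power of $\pi_U$. Conditioning on the observed cells needs fewer matchings, but leaves a random conditional mean to be controlled. We condition instead on the cells observed in at least one of two independent samples. This set is still sparse, and the two samples remain exchangeable given it.

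We apply the lemma with $\phi(t)=t$ and with $\phi(t)=t^2/4$, under the following conditions.

\begin{assumption*}
There are $\ap,\alpha_w>0$ such that, for every pair $p$:
\begin{itemize}
\item[\rm(d)] $\E[\exp(\tilde Z_p^2/\ap^2)\mid W_p=1]\le2$, where $\tilde Z_p:=\tilde X_p/(2+e^{u_p}+e^{-u_p})$;
\item[\rm(e)] $\E[\cW_p\mid W_p=1]\ge\alpha_w$.
\end{itemize}
\end{assumption*}

This is (d) as printed in AZZZ, whose text identifies $\tilde Z_p$ with the score. In fact $|Z_p|=(1+e^{-u_p})|\tilde Z_p|$. We write (d$'$) for the stronger condition that their text suggests, namely (d) with $Z_p$ in place of $\tilde Z_p$. From now on $\kappa=\pi_L^2\alpha_w$.

\begin{corollary}\label{co:two}
Assume {\rm(a)} and {\rm(c)}. Each of the following has probability at least $1-1/n$:
\begin{itemize}
\item[\rm(i)] under {\rm(d$'$)}, the bound $\|\nabla\cL(\bM_\star)\|\le\ap\eta$;
\item[\rm(ii)] under {\rm(e)}, the curvature condition \eqref{eq:curv}.
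\end{itemize}
\end{corollary}

Under (d$'$) nothing more is needed. Under (d) alone the gradient bound can fail, as an example in Section~\ref{s:printed} shows. The noise condition nevertheless holds with a small remainder.

\begin{lemma}\label{le:printed}
Assume {\rm(a)}, {\rm(c)}, {\rm(d)}, {\rm(e)} and $n\ge5$, and fix $\lambda\ge24\ap\eta$. There is a random variable $\rho\ge0$ with $\E\rho\le\lambda\eta/(\alpha\kappa)$ such that \eqref{eq:noise} holds with probability at least $1-1/n$.
\end{lemma}

Combining these results gives the main theorem.

\begin{theorem}\label{th:main}
Assume {\rm(a)}, {\rm(c)} and {\rm(e)}. There is an event $E$ with $\PP(E)\ge1-1/n$ on which, whenever $\lambda\ge2\|\nabla\cL(\bM_\star)\|$, we have for all $r,k\in\mathbb N^+$
\begin{equation}\label{eq:prob}
\|\bD(\hat\bM)\|_F\le\cB_r,\qquad \|\bD(\bM_k)\|_F\le\cB_r+\frac{2\cR_k}{3\sqrt{2r}\,\lambda}.
\end{equation}
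If {\rm(d)} or {\rm(d$'$)} also holds, then for every fixed $\lambda\ge24\ap\eta$ and every $r\in\mathbb N^+$,
\begin{equation}\label{eq:mean}
\E\|\bD(\hat\bM)\|_F\le\cB_r+4\alpha .
\end{equation}
\end{theorem}

This contains Theorem~3.2 of AZZZ, which has $4/n$ and $56\alpha$ in place of $1/n$ and $4\alpha$. The first two terms of $\cB_r$ are exactly theirs. To compare the rest, put $N=n_1\vee n_2$ and assume $N\ge2$, since otherwise the error is zero.
\begin{itemize}
\item Their condition $\pi_U\ge1/(n_1\wedge n_2)$ gives $\bar\pi\le\pi_U\log n$. Our third term is then at most theirs,
\[
C_3\frac{\sqrt{nr}\,\pi_U^{3/2}}{\alpha\pi_L^2\alpha_w}\log^2n,\qquad\text{with }C_3=2^{24}.
\]
\item For the expectation bound they assume $\pi_U\ge2\log N/(n_1\wedge n_2)$, which gives $\bar\pi=\pi_U$. Their condition $\lambda\ge2C_1\pi_U^{3/2}\ap\sqrt{2N\log N}$ then implies ours, with the universal constant $C_1=2^{20}$.
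\end{itemize}

In the second regime our third term has $\sqrt{\log n}$ in place of $\log^2n$. Suppose also that $\pi_U\asymp\pi_L$, that $\operatorname{rank}(\bM_\star)<r$, and that $\alpha,\ap,\alpha_w$ are constants. For $\lambda=24\ap\eta$, the expected error is then $O(\sqrt{nr\log n/\pi_L})$. AZZZ report this order under the denser sampling condition $\pi_U^3\ge\log n/(n_1\wedge n_2)$.

\section{Conclusion}
\label{sec:conclusion}

The gradient and the curvature of the row- and column-wise loss are two cases of one Lipschitz pair statistic. Conditioning on the union of two samples turns its deviation into an average of independent symmetric sums. Keeping the nuclear norm inside the supremum then makes the expected excess so small that Markov's inequality suffices. Lemma~\ref{le:main} uses only the independence of the cells, so it is also available for other pairwise losses. We have not tried to optimize the numerical constants.

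\bigskip
\begin{center}{\large\bf Supplement Material}\end{center}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S.\arabic{subsection}}

\subsection{Proof of Theorem \ref{th:det}}

We use two standard facts \citep[Sections 7.3--7.4]{HJ13}. Mirsky's inequality states that $\|\bA+\bB\|_\star\ge\sum_k|\sigma_k(\bA)-\sigma_k(\bB)|$. Weyl's inequality gives $\sigma_{k+1}(\bA+\bB)\le\sigma_k(\bA)$ when $\bB$ has rank at most one.

Write $\bD=\bD(\bM)$, $x=\|\bD\|_F$, $S=\sqrt{2r}$ and $\tau=\sum_{k\ge r}\sigma_k(\bM_\star)$. The matrix $\bM_\circ=\bM-\bD$ is a shift of $\bM_\star$. By (a) and the definition of $\mathcal T$,
\[
\cF(\bM)\le\cF(\mathcal T(\bM_\star))+\cR\le\cL(\bM_\star)+\lambda\|\bM_\circ\|_\star+\cR .
\]
Since $\sum_{k\le r}\sigma_k(\bD)\le Sx$ and $\sum_{k>r}\sigma_k(\bM_\circ)\le\tau$, Mirsky's inequality gives
\[
\|\bM_\circ\|_\star+\|\bD\|_\star-\|\bM\|_\star\le2\sum_k\min\{\sigma_k(\bM_\circ),\sigma_k(\bD)\}\le2Sx+2\tau .
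\]
These two displays and \eqref{eq:noise} yield
\[
\cD_s^2(\bD)+\tfrac\lambda2\|\bD\|_\star\le2\lambda Sx+(2\lambda\tau+\cR+\rho).
\]
If the term in parentheses is at least $2\lambda Sx$, then $x\le\tau/S+(\cR+\rho)/(2S\lambda)$, and $\tau/S\le\frac34\cB_r$. Otherwise $x>0$, $\cD_s^2(\bD)\le4\lambda Sx$ and $\|\bD\|_\star\le8Sx$. Then \eqref{eq:curv} gives
\[
x\le\frac{2S\lambda}\kappa+\frac{16S\eta}{\alpha\kappa}\le\Big(\frac23+\frac1{12}\Big)\cB_r=\frac34\cB_r .
\]
In both cases the claim follows. \qed

\subsection{Proof of Lemma \ref{le:main}}

By scaling, take $K=1$. Restrict $H$ to the row pairs, and put $t=\eta/4$ and
\[
V=\sup_{\|\bA\|_\infty\le1}\{\E H(\bA)-H(\bA)-t\|\bA\|_\star\}.
\]
It suffices to prove $\E V\le t/n^2$. Indeed, $V\ge0$ (take $\bA=\bm 0$), so Markov's inequality then gives $V\le t$ with probability at least $1-n^{-2}$. When $\|\bA\|_\infty=1$ we have $\|\bA\|_\star\ge1$, so on this event $\E H(\bA)-H(\bA)\le2t\|\bA\|_\star$. Transposition gives the same bound for the column pairs, and we add the two.

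\medskip\noindent\textbf{Step 1: matchings.}
Let primes denote an independent copy of the data. By Jensen's inequality,
\[
\E V\le\E V^*,\qquad V^*=\sup_{\|\bA\|_\infty\le1}\{H'(\bA)-H(\bA)-t\|\bA\|_\star\}.
\]
Condition on $\Omega=\{v:W_v=1\text{ or }W_v'=1\}$. Different cells remain independent, and in each cell the two copies remain exchangeable. The variable $\zeta_p=(Y_p'-Y_p)/2$ vanishes unless both cells of $p$ lie in $\Omega$. It is symmetric, because exchanging the copies in both cells changes its sign. Given $W_p=1$, the law of $Y_p$ does not depend on $\Omega$, and otherwise $Y_p=0$. Hence $\E[\exp(Y_p^2)\mid\Omega]\le2$, and by convexity $\E[\exp(\zeta_p^2)\mid\Omega]\le2$.

If $\Omega$ is empty, then $V^*=0$. Otherwise let $d$ be the largest number of cells of $\Omega$ in a row. In each row, number these cells $1,2,\dots$, and give the pair numbered $\{a,b\}$ the colour $a+b\bmod d$. Pairs of one colour are disjoint, so their $\zeta_p$ are independent. The expression defining $V^*$ is the average, over the $d$ colour classes $\Gamma$, of
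\begin{equation}\label{eq:class}
\frac{4d}{n_2}\sum_{p\in\Gamma}\zeta_p\phi(\tilde A_p)-t\|\bA\|_\star .
\end{equation}
It is therefore enough to bound the expected supremum of \eqref{eq:class} for each class.

\medskip\noindent\textbf{Step 2: removing $\phi$.}
For $z\ge0$ and any bounded function $g$, with suprema over $\|\bA\|_\infty,\|\bB\|_\infty\le1$,
\begin{align*}
&\sup_{\bA}\{g(\bA)+z\phi(\tilde A_p)\}+\sup_{\bB}\{g(\bB)-z\phi(\tilde B_p)\}\\
&\qquad\le\sup_{\bA,\bB}\{g(\bA)+g(\bB)+z|\tilde A_p-\tilde B_p|\}
=\sup_{\bA}\{g(\bA)+z\tilde A_p\}+\sup_{\bB}\{g(\bB)-z\tilde B_p\}.
\end{align*}
Apply this to each $p\in\Gamma$ in turn, conditioning on $|\zeta_p|$ and on the other multipliers. It shows that replacing $\phi$ by the identity cannot decrease the expected supremum of \eqref{eq:class}.

Now $\sum_{p\in\Gamma}\zeta_p\tilde A_p=\langle\bB_1-\bB_2,\bA\rangle$. Here $\bB_1$ carries $\zeta_p$ at the first cell of each $p\in\Gamma$, $\bB_2$ carries it at the second, and all other entries are zero. Let $\omega$ be the largest fraction of a line that lies in $\Omega$, so that $d/n_2\le\omega$. Let $k=\lceil\log n\rceil\le2\log n$. Since $\|\bA\|_\star\le n^2$, the new supremum is at most
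\begin{equation}\label{eq:excess}
n^2\big(4\omega\|\bB_1-\bB_2\|-t\big)_+\le n^2t\big(4\omega\|\bB_1-\bB_2\|/t\big)^{2k}.
\end{equation}

\medskip\noindent\textbf{Step 3: two counts.}
Each $\bB\in\{\bB_1,\bB_2\}$ has independent symmetric entries given $\Omega$. By the exponential series, their moments of order $2j$ are at most $j!\le(2j-1)!!$. View $\Omega$ as the edge set of a bipartite graph on the rows and columns; its degrees are at most $n\omega$. Expand $\tr(\bB\bB^\top)^k$ over closed walks of length $2k$ in this graph. The expected contribution of a walk is at most the number of ways to match its steps in twos so that matched steps use the same edge.

There are $(2k-1)!!\le k^k$ ways to match $2k$ steps. For each, a compatible walk has at most $n$ starting points, at most $n\omega$ choices at the earlier of two matched steps, and at most one at the later. Thus
\[
\E[\|\bB\|^{2k}\mid\Omega]\le\E[\tr(\bB\bB^\top)^k\mid\Omega]\le n(kn\omega)^k .
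\]
With \eqref{eq:excess}, this gives $\E[V^*\mid\Omega]\le n^3t(64kn\omega^3/t^2)^k$.

Finally, the number $T$ of cells of $\Omega$ in a line of length $L$ is a sum of independent indicators, with $\E T\le2L\pi_U$. In the expansion of $T^j$, each successive index is either new or repeats one of fewer than $j$ earlier indices. Hence $\E T^j\le(\E T+j)^j$. Take $j=3k\le6L\bar\pi$ and sum over the $n$ lines to get $\E\omega^{3k}\le n(8\bar\pi)^{3k}$. Since $t^2=2^{26}\bar\pi^3n\log n$,
\[
\E V\le n^4t\big(2^{15}kn\bar\pi^3/t^2\big)^k\le n^4t\,2^{-10k}\le t/n^2 ,
\]
as required. \qed

\subsection{Proof of Corollary \ref{co:two}}\label{s:cor}

(i) Given $W_v=1$, the variable $X_v$ has density $g_{m_v}$ with respect to the common measure $\pi(x)e^{f(x)}\mathrm dx$. Here $g_m(x)=e^{mx-\beta(m)}$, and the log-normalizer $\beta$ is convex. We have
\begin{equation}\label{eq:swap}
g_m(x')g_{m'}(x)=e^{-(x-x')(m-m')}g_m(x)g_{m'}(x').
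\end{equation}
So exchanging the two values of an observed pair multiplies their joint density by $e^{-u_p}$, while it multiplies $Z_p$ by $-e^{u_p}$. It follows that
\begin{equation}\label{eq:centred}
\E\big[Z_p\ \big|\ W_p=1,\ |\tilde X_p|\big]=0 .
\end{equation}
Apply Lemma~\ref{le:main} with $Y_p=W_pZ_p$, $\phi(t)=t$ and $K=\ap$. Then $H(\bA)=\langle\nabla\cL(\bM_\star),\bA\rangle$ has mean zero. Homogeneity and the duality of the spectral and nuclear norms give (i).

(ii) Apply Lemma~\ref{le:main} with $Y_p=\cW_p$, $\phi(t)=t^2/4$ and $K=1/(4\alpha^2)$. By (e), $\E\cW_p\ge\kappa$. By homogeneity, with probability at least $1-1/n$,
\[
\cD_s^2(\bA)\ge\kappa\sum_pc_p\tilde A_p^2-\frac\eta{\alpha^2}\|\bA\|_\infty\|\bA\|_\star\quad\text{for all }\bA .
\]
Let $\bA^{\rm r}$ and $\bA^{\rm c}$ replace each entry of $\bA$ by its row mean and its column mean. They are orthogonal projections of $\bA$, and they are orthogonal to each other if the entries of $\bA$ sum to zero. In that case
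\[
\sum_pc_p\tilde A_p^2=4\|\bA\|_F^2-2\|\bA^{\rm r}\|_F^2-2\|\bA^{\rm c}\|_F^2\ge2\|\bA\|_F^2 .
\]
Take $\bA=\bD(\bM)$ and use $\|\bD(\bM)\|_\infty\le4\alpha$. \qed

\subsection{Proof of Lemma \ref{le:printed}}\label{s:printed}

This section is not needed under (d$'$). Sort the cells of each line by their parameters $m_v$, breaking ties arbitrarily. Let $h_p\ge1$ be the distance between the positions of the two cells of $p$ in this order. Define
\[
Y_p=W_pZ_p\mathbf 1\{|u_p|\le h_p\},\qquad \rho=2\sum_pc_pW_p\,\ell(u_p)\mathbf 1\{|u_p|>h_p\},
\]
and define $\bm G$ by $\langle\bm G,\bA\rangle=\sum_pc_pY_p\tilde A_p$.

Let $\bM$ be feasible. Since $\ell$ is positive and decreasing, Taylor's formula at the larger of the two arguments gives $\ell(\tilde X_p\tilde M_p)+\ell(u_p)\ge\cW_p\tilde\Delta_p^2$. Use this when $|u_p|>h_p$, and \eqref{eq:taylor} otherwise, to get
\[
\cL(\bM)-\cL(\bM_\star)\ge\cD_s^2(\bD)+\langle\bm G,\bD\rangle-\rho .
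\]
It remains to bound $\|\bm G\|$ and $\E\rho$. Write $\E_p$ for expectation given $W_p=1$.

\medskip\noindent\textbf{The bound on $\bm G$.}
Outside the event $Q=\{-h_p\le u_p<0\}$ we have $|Y_p|\le2|\tilde Z_p|$. On $Q$ we have $|Y_p|\le|\tilde X_p|$. Let $m,m'$ be the parameters of $p$. Some pair $q$ of neighbours in the sorted line has parameters $\theta,\theta'$ between $m$ and $m'$ with $|\theta-\theta'|\le|m-m'|/h_p$.

Put $\bar\theta=m+m'-\theta$ and $\bar\theta'=m+m'-\theta'$. Convexity of $\beta$ gives $g_mg_{m'}\le g_\theta g_{\bar\theta}$ and $g_mg_{m'}\le g_{\theta'}g_{\bar\theta'}$ pointwise. For values $(x,x')$ in $Q$, \eqref{eq:swap} therefore yields
\[
\{g_m(x)g_{m'}(x')\}^2\le g_m(x)g_{m'}(x)\,g_m(x')g_{m'}(x')\le g_\theta(x)g_{\theta'}(x')\cdot g_{\bar\theta}(x)g_{\bar\theta'}(x').
\]
Such values also satisfy $|(x-x')(\theta-\theta')|\le1$, and $|u_q|\le1$ implies $|\tilde X_q|\le6|\tilde Z_q|$. By the Cauchy--Schwarz inequality and (d),
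\[
\E_p\big[e^{\tilde X_p^2/(72\ap^2)}\mathbf 1_Q\big]\le\Big(\E_q\big[e^{\tilde X_q^2/(36\ap^2)}\mathbf 1\{|u_q|\le1\}\big]\Big)^{1/2}\le\sqrt2 .
\]
Thus $\E_p\exp\{Y_p^2/(72\ap^2)\}\le2+\sqrt2\le4$. By Jensen's inequality, Lemma~\ref{le:main} applies with $K=12\ap$. Also $\E Y_p=0$ by \eqref{eq:centred}. As in Section~\ref{s:cor}, we obtain $\|\bm G\|\le12\ap\eta\le\lambda/2$ with probability at least $1-1/n$. This gives \eqref{eq:noise}.

\medskip\noindent\textbf{The bound on $\rho$.}
By \eqref{eq:swap} and $\ell(-z)=\ell(z)+z$,
\[
\E_p\big[\ell(u_p)\ \big|\ |u_p|=z\big]=\ell(z)+\frac z{1+e^z}\le(1+z)e^{-z},
\]
and the right side decreases in $z\ge0$. A line of length $L$ has at most $L$ pairs with a given value of $h_p$, each of weight $2/L$. Since $\eta^2\ge n\pi_U^3$,
\[
\E\rho\le4n\pi_U^2\sum_{h\ge1}(1+h)e^{-h}\le8n\pi_U^2\le\frac{8\eta^2}{\pi_U}\le\frac{\lambda\eta}{\ap\pi_L^2}.
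\]
It now suffices to check that $\alpha\alpha_w\le\ap$. As $n\ge5$, some line has three cells, so by (a) some pair has $|\tilde M_{\star,p}|\le\alpha$. For this pair,
\[
\alpha\cW_p\le\frac{|\tilde X_p|}{8\cosh(\alpha\tilde X_p)}\le\frac{|\tilde X_p|}{4\cosh^2(\alpha\tilde X_p/2)}\le|\tilde Z_p| .
\]
Hence $\alpha\alpha_w\le\E_p|\tilde Z_p|\le\ap$, by (e) and (d). \qed

\begin{remark*}
Under (d) as printed, the gradient bound in Lemma~3.1 of AZZZ can fail. Take a fully observed $N\times N$ Bernoulli matrix with $m_{ij}=\frac74(i-j)\log N$. Then (d) holds with $\ap=2N^{-7/4}$. With probability of order $N^{-3/4}$, some $i$ has $X_{ii}=0$ and $X_{i,i+1}=1$. All terms of the $(i,i+1)$ entry of $\nabla\cL(\bM_\star)$ are then nonpositive, and one is at most $-1/N$. So $\|\nabla\cL(\bM_\star)\|\ge1/N\gg\ap\sqrt{N\log N}$ with probability much larger than $1/N$.
\end{remark*}

\subsection{Proof of Theorem \ref{th:main}}

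Let $E$ be the event in Corollary~\ref{co:two}(ii). If $\lambda\ge2\|\nabla\cL(\bM_\star)\|$, then \eqref{eq:noise} holds with $\rho=0$. Theorem~\ref{th:det}, with $\cR=0$ and with $\cR=\cR_k$, gives \eqref{eq:prob}.

For \eqref{eq:mean}, recall that $\|\bD(\hat\bM)\|_F\le\alpha n$ always, so we may assume $n\ge5$. Conditions \eqref{eq:noise} and \eqref{eq:curv} hold together with probability at least $1-2/n$. Here $\rho=0$ under (d$'$), by Corollary~\ref{co:two}(i), and $\rho$ is given by Lemma~\ref{le:printed} under (d). In either case $\E\rho/\lambda\le\eta/(\alpha\kappa)\le\cB_r/4$. Theorem~\ref{th:det} now gives
\[
\E\|\bD(\hat\bM)\|_F\le\frac34\cB_r+\frac{\E\rho}{2\sqrt{2r}\,\lambda}+\frac2n\cdot\alpha n\le\cB_r+2\alpha ,
\]
which proves \eqref{eq:mean}. \qed

\begin{thebibliography}{99}\small

\bibitem[A, Zhang, Zeng and Zhang(2025)]{AZZZ25}
A, Y., Zhang, G., Zeng, Y. and Zhang, B. (2025). Computational efficient and minimax optimal nonignorable matrix completion. arXiv:2504.04016.

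\bibitem[Beck(2017)]{Beck17}
Beck, A. (2017). \emph{First-Order Methods in Optimization}. SIAM.

\bibitem[Buchholz(2001)]{B01}
Buchholz, A. (2001). Operator Khintchine inequality in non-commutative probability. \emph{Math. Ann.} 319, 1--16.

\bibitem[Hoeffding(1963)]{H63}
Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 13--30.

\bibitem[Horn and Johnson(2013)]{HJ13}
Horn, R. A. and Johnson, C. R. (2013). \emph{Matrix Analysis}, 2nd ed. Cambridge University Press.

\bibitem[Janson(2004)]{J04}
Janson, S. (2004). Large deviations for sums of partly dependent random variables. \emph{Random Structures Algorithms} 24, 234--248.

\bibitem[Ke(2026)]{Ke26}
Ke, Z. T. (2026). Concentration inequalities for incomplete U-statistics over arbitrary sampling graphs. arXiv:2607.17048.

\bibitem[Klopp(2014)]{K14}
Klopp, O. (2014). Noisy low-rank matrix completion with general sampling distribution. \emph{Bernoulli} 20, 282--303.

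\bibitem[Koltchinskii et al.(2011)]{KLT11}
Koltchinskii, V., Lounici, K. and Tsybakov, A. B. (2011). Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. \emph{Ann. Statist.} 39, 2302--2329.

\bibitem[Ledoux and Talagrand(1991)]{LT91}
Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.

\bibitem[Li et al.(2024)]{LWWC24}
Li, J., Wang, J., Wong, R. K. W. and Chan, K. C. G. (2024). A pairwise pseudo-likelihood approach for matrix completion with informative missingness. \emph{Advances in Neural Information Processing Systems} 37.

\bibitem[Liang and Qin(2000)]{LQ00}
Liang, K.-Y. and Qin, J. (2000). Regression analysis under non-standard situations: a pairwise pseudolikelihood approach. \emph{J. R. Stat. Soc. B} 62, 773--786.

\bibitem[Liang et al.(2015)]{LRS15}
Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. \emph{Conference on Learning Theory}.

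\bibitem[Meir and Zhang(2003)]{MZ03}
Meir, R. and Zhang, T. (2003). Generalization error bounds for Bayesian mixture algorithms. \emph{J. Mach. Learn. Res.} 4, 839--860.

\bibitem[Negahban and Wainwright(2012)]{NW12}
Negahban, S. and Wainwright, M. J. (2012). Restricted strong convexity and weighted matrix completion: optimal bounds with noise. \emph{J. Mach. Learn. Res.} 13, 1665--1697.

\bibitem[Oh et al.(2015)]{OTX15}
Oh, S., Thekumparampil, K. K. and Xu, J. (2015). Collaboratively learning preferences from ordinal data. arXiv:1506.07947.

\bibitem[Oymak et al.(2011)]{OMFH11}
Oymak, S., Mohan, K., Fazel, M. and Hassibi, B. (2011). A simplified approach to recovery conditions for low rank matrices. \emph{IEEE International Symposium on Information Theory}.

\bibitem[Usunier et al.(2005)]{UAG05}
Usunier, N., Amini, M.-R. and Gallinari, P. (2005). Generalization error bounds for classifiers trained with interdependent data. \emph{Advances in Neural Information Processing Systems} 18.

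\end{thebibliography}
\end{document}
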